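# Main Effects Determine, up to Logarithms, the Minimax Risk of Continuous Interactions between Independent Functional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the regression of a response curve on a fixed number of predictor curves, allowing every multilinear interaction that is continuous in the uniform norm. Such an interaction need not have a coefficient function. We assume Gaussian errors and independent predictors with sub-exponential suprema, which either live on finite grids or are mean-square Hölder of some positive order. For each such design, we determine the minimax prediction risk over the unit ball of regression functionals, up to logarithmic factors and at every sample size. One polynomial-time estimator attains this risk, up to such factors, without knowing the design. No condition on eigenvalue decay, alignment, or kurtosis is needed. To the same accuracy, the risk is an explicit function of the minimax risks of the separate main-effect models. If these are $n^{-2\omega_l/(2\omega_l+1)+o(1)}$, the risk with interactions is $n^{-2\omega/(2\omega+1)+o(1)}$, where $\sum_l(\omega-\omega_l+1/2)_+=1/2$. The upper bound persists for jointly Gaussian predictors, but other forms of dependence can make the rate polynomially slower.

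*Key words and phrases:* Function-on-function regression, functional interaction, greedy algorithm, Grothendieck's inequality, Kolmogorov width, minimax convergence rate.

## 1. Introduction

Function-on-function regression relates a response curve to one or more predictor curves (Ramsay and Silverman, 2005). We ask how much harder this problem becomes when the predictors interact. The data are independent copies of $(X_1,\dots,X_p,Y)$, where

$$Y(t)=f_t(X_1,\dots,X_p)+\epsilon(t),\qquad t\in[0,1].\tag{1.1}$$

The unknown functional $f_t$ is affine in each predictor, and is bounded by one when all its arguments are bounded by one. For $p=2$, after rescaling, this includes the model

$$f_t(x,z)=\alpha(t)+\int x(r)\beta_x(t,r)\,dr+\int z(s)\beta_z(t,s)\,ds+\iint x(r)z(s)\beta_{xz}(t,r,s)\,dr\,ds\tag{1.2}$$

of Jin, Sun and Du (2023) with bounded coefficient functions. It also includes the concurrent interaction $x(t)z(t)$ and the overlap $\int x(r)z(r)\,dr$. Both are natural when the predictors are two histone marks along a gene, as in their application, and neither has the form (1.2). In general, a continuous interaction cannot be represented even by a measure (Littlewood, 1930).

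Optimal rates for one functional predictor are well understood. Cai and Yuan (2012) obtained them for a slope in a reproducing kernel Hilbert space (RKHS), and Sun et al. (2018) treated functional responses. Yan and Yao (2026) allow discretely observed curves, and Chen and Sanz-Alonso (2026) study linear operators between Sobolev spaces. For $p=1$, model (1.1) is regression over an absolutely convex hull, a subject with its own theory (Ball and Pajor, 1990; Tsybakov, 2003).

Second-order models were developed by Yao and Müller (2010), Usset, Staicu and Maity (2016), and Luo and Qi (2019). The available rates rest on a separate assumption about the interaction. Jin, Sun and Du (2023) place it in a tensor product RKHS and assume a decay rate for the eigenvalues of an operator built from the kernel and the covariance. Chou and Chiou (2026) assume polynomially decaying coefficients. In their quadratic model, Jiao and McKeague (2026) assume absolutely summable coefficients. These results do not say what interaction costs when no such assumption is added.

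The closest result without such an assumption comes from learning theory. Eskenazis and Ivanisvili (2022) showed that a bounded polynomial of degree $p$ in $d$ independent uniform signs can be learned to squared error $\varepsilon$ from $O(\varepsilon^{-p-1}\log d)$ examples; see also Eskenazis, Ivanisvili and Streck (2023). Their argument uses the Bohnenblust–Hille inequality and the orthogonality of monomials. The values of a random curve are strongly correlated, so that orthogonality is lost.

For independent predictors, fixed $p$, and under the tail and continuity conditions of Section 4, we prove the following. (1) The minimax risk of every individual design is given, up to logarithms, by an explicit formula. (2) One polynomial-time estimator attains it, up to logarithms, for all these designs. (3) The formula can be written using only the minimax risks of the $p$ main-effect models. We also show that (4) Gaussian dependence never increases the risk by more than logarithms, whereas other dependence can. The main new tool is an approximation theorem for bounded multilinear forms that allows arbitrary correlation within each argument (Lemma 2).

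Section 2 describes the model, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Function-on-Function Regression with Continuous Interactions

Let $X_l$ be a random continuous function on $I_l$, which is either a finite set or $[0,1]$. Adjoin an isolated point to obtain $T_l=I_l\cup\{*\}$, and set $X_l(*)=1$. A functional that is affine in each predictor then becomes a $p$-linear form on $C(T_1)\times\dots\times C(T_p)$, with norm

$$\|f\|_{\rm op}=\sup\{|f(x_1,\dots,x_p)|:\ \|x_l\|_\infty\le1\text{ for all }l\}.$$

The points $*$ supply the intercept, the main effects, and the lower-order interactions. The parameter space $\mathcal F$ consists of the measurable families $(f_t)_{t\in[0,1]}$ with $\|f_t\|_{\rm op}\le1$ for all $t$.

The *main-effect model* for $X_l$ is the case $p=1$ with predictor $X_l$. There $f_t(x)=\int x\,d\beta_t$ for a signed measure $\beta_t$ of total variation at most one. A family belongs to $\mathcal F$ exactly when fixing all arguments but one in their unit balls always leaves an admissible main effect. Thus, $\mathcal F$ is the largest interaction model compatible with the main-effect models.

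Our estimator reads each curve at finitely many *sites*. If $I_l$ is finite, every point of $T_l$ is a site. Otherwise, the sites are $*$ and the coarsest dyadic grid of mesh at most $n^{-1/\gamma}$, with $\gamma$ as in (C1) below. Let $d$ be the largest number of sites of any predictor, and put

$$L=\log(3nd).$$

When all domains are $[0,1]$, $L$ is of order $\log n$.

## 3. Estimation

We describe the estimator for two independent samples of size $n$. Splitting one sample in half changes only the constants below; with a single observation, take the estimate zero. Let $J_n=\lfloor\log_2n\rfloor$. We write $e_r$ for coordinate vectors and $|\cdot|_q$ for $\ell_q$ norms.

**Step 1: Residual curves.** Fix $l$. Let $\hat\Gamma$ be the empirical second-moment matrix of $X_l$ at the sites, computed from the first sample, and let $\hat w=\max_r\hat\Gamma_{rr}$. For $\lambda>0$ and a set $S$ of sites, define

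$$v_S(r)=\min_{\operatorname{supp}\alpha\subseteq S}\big\{(e_r-\alpha)^{\top}\hat\Gamma(e_r-\alpha)+\lambda|\alpha|_2^2\big\}.\tag{3.1}$$

Start from $S=\emptyset$, and add a site with $v_S(r)>\lambda$ for as long as one exists. A site already in $S$ never qualifies. Run this procedure for $\lambda=2^{-i}\hat w$, $0\le i\le J_n$.

For $1\le j\le J_n+1$, take the smallest of these $\lambda$ whose final set has fewer than $3L2^j$ sites. One exists, because $\lambda=\hat w$ gives the empty set. Call this set $S_{l,j}$. With $\alpha_r$ the corresponding minimizer in (3.1), put

$$\eta_{l,j}(r)=X_l(r)-\alpha_r^{\top}X_l.$$

Also set $S_{l,0}=\emptyset$ and $\eta_{l,0}=X_l$.

**Step 2: Forward selection.** Let $\mathcal D$ be the collection of all products $\prod_l\eta_{l,j_l}(r_l)$. Write $|\mathbf j|=j_1+\dots+j_p$. For $0\le J\le J_n$, let $V_J$ be the span of the products

$$\prod_lX_l(r_l),\qquad r_l\in S_{l,j_l}\cup S_{l,j_l+1},\quad|\mathbf j|\le J,$$

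and let $N_J$ be their number.

Fix $t$. Let $[\,\cdot\,]$ denote truncation to $[-\tau,\tau]$, where $\tau=L^{p+1}$, and put $\bar Y=[Y(t)]$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm of the second sample.

Fit $\bar Y$ by least squares on $V_J$. Then repeat the following $2^J$ times: add the $\phi\in\mathcal D$ that maximizes $|\langle\text{residual},\phi\rangle_n|/\|\phi\|_n$, with $0/0=0$, and refit all coefficients. Call the result $g_J$.

**Step 3: Choice of level.** Set $\hat f_t=[g_{\hat J}]$, where $\hat J$ minimizes

$$\|\bar Y-[g_J]\|_n^2+\operatorname{pen}(J),\qquad\operatorname{pen}(J)=C_p\tau^4L(N_J+2^J)/n,$$

and $C_p$ is a sufficiently large constant depending only on $p$.

For fixed $p$ and each $t$, the number of arithmetic operations is polynomial in $n$ and $d$. Once the sites are chosen, the procedure uses no knowledge of the law of the predictors.

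## 4. Optimal Rate for Mean Prediction

### 4.1 Notation and Excess Risk

Let $P$ be the joint law of the predictors, and let $\|\cdot\|$ be the $L_2(P)$ norm. The minimax excess risk at the design $P$ is

$$\mathcal R_n=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\int_0^1\|\tilde f_t-f_t\|^2\,dt.$$

The infimum is over all estimators, including those that use $P$. Let $\mathcal R_n^{(l)}$ be the same quantity in the main-effect model for $X_l$, with the same error law.

For $k\ge1$, define the squared Kolmogorov width

$$w_{l,k}=\inf_{\dim V<k}\ \sup_{r\in T_l}\ \inf_{\zeta\in V}\mathbb E\{X_l(r)-\zeta\}^2,$$

where $V$ ranges over linear spaces of square-integrable random variables. This is the smallest mean squared error, uniform over the domain, with which $k-1$ scores reproduce $X_l$. It depends only on the mean and covariance of $X_l$. Put

$$\rho_n=\max_{k_1,\dots,k_p\ge1}\ \min\left\{\frac{k_1\cdots k_p}{n},\ \frac{w_{1,k_1}\cdots w_{p,k_p}}{\max_lk_l}\right\}.\tag{4.1}$$

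Since $w_{l,1}\ge1$, we have $\rho_n\ge1/n$.

### 4.2 Main Results

We use the following assumptions, for some $M\ge1$ and $\gamma>0$.

**(C1)** For each $l$, $\mathbb E\exp(\|X_l\|_\infty/M)\le2$. If $I_l=[0,1]$, then $\mathbb E\{X_l(r)-X_l(s)\}^2\le M|r-s|^\gamma$ for $r,s\in I_l$.

**(C2)** The error $\epsilon$ is a nonzero centered Gaussian process with continuous paths, independent of the predictors.

**(C3)** The predictors are independent. More generally, $P$ may have a density between $1/M$ and $M$ with respect to the product of its marginals.

The tail condition in (C1) holds for bounded processes and for continuous Gaussian processes. The exponent $\gamma$ may be arbitrarily small, and serves only to discretize the curves. The upper bounds use (C2) only through the centering and sub-exponential tails of the errors. Independence of the predictors is also assumed by Jin, Sun and Du (2023).

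Constants $c,C>0$ depend only on $p$, $M$, $\gamma$, and the error law. We write $a\lesssim b$ for $a\le CL^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

**Theorem 1.** *Under (C1)–(C3), for every $n$, the estimator of Section 3 satisfies*

$$c\rho_n\le\mathcal R_n\le\sup_{f\in\mathcal F}\mathbb E\int_0^1\|\hat f_t-f_t\|^2\,dt\le CL^C\rho_n.$$

Some logarithmic factor is unavoidable here. For $p=1$ and independent random signs at $n$ sites, $\rho_n$ has order $n^{-1/2}$, while the risk has the convex aggregation order $(\log n/n)^{1/2}$ (Tsybakov, 2003).

The widths are bounded, so $\rho_n\le Cn^{-1/(p+1)}$ for every design. For forms linear in $p$ independent blocks, the exponent of Eskenazis and Ivanisvili (2022) therefore survives arbitrary dependence within the blocks.

The widths can be eliminated from Theorem 1. For positive vectors $x,a\in\mathbb R^p$, let

$$\Psi_n(x,a)=\min\left\{\frac{\prod_lx_l}{n},\ \frac{\prod_lx_la_l}{\max_lx_l}\right\}.$$

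**Theorem 2.** *Under (C1)–(C3), for every $n$,*

$$\mathcal R_n\approx\max_{1\le m_1,\dots,m_p\le n}\Psi_n\Big(\big(m_l\mathcal R^{(l)}_{m_l}\big)_{l\le p},\ \big(\mathcal R^{(l)}_{m_l}\big)_{l\le p}\Big).$$

Thus, up to logarithms, the design affects the interaction model only through the risk curves of its main-effect models. These curves need not follow power laws. When they do, the formula simplifies.

**Corollary 1.** *Fix a design satisfying (C1)–(C3), and suppose that $\mathcal R^{(l)}_n=n^{-2\omega_l/(2\omega_l+1)+o(1)}$ with $0<\omega_l<\infty$ for each $l$. Then every $\omega_l\ge1/2$, and*

$$\mathcal R_n=n^{-2\omega/(2\omega+1)+o(1)},\qquad\text{where }\omega\text{ solves }\ \sum_{l=1}^p\Big(\omega-\omega_l+\frac12\Big)_+=\frac12.$$

For two predictors,

$$\omega=\min\Big\{\omega_1,\ \omega_2,\ \frac{\omega_1+\omega_2}{2}-\frac14\Big\}.$$

Hence, the interaction leaves the exponent of the harder main effect unchanged if and only if $|\omega_1-\omega_2|\ge1/2$.

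For Brownian motion, linear interpolation and the Karhunen–Loève expansion show that $w_{l,k}$ has order $1/k$. With $p$ independent Brownian predictors, Theorem 1 gives $\mathcal R_n\approx n^{-(p+1)/(2p+1)}$. This is $n^{-2/3}$ for one predictor and $n^{-3/5}$ for two.

Our last result examines (C3).

**Theorem 3.** *Assume (C2).*

*(a) If (C1) holds and the predictors are jointly Gaussian, with arbitrary cross-covariances, then the upper bound in Theorem 1 holds for the same estimator.*

*(b) For each $p\ge2$ and $\omega_0>1/2$, there are bounded dependent predictors on $[0,1]$ that satisfy (C1) and*

$$\mathcal R_n^{(l)}\approx n^{-2\omega_0/(2\omega_0+1)}\ \text{ for all }l,\qquad\mathcal R_n\ge cn^{-2\omega_0/(2\omega_0+p)},$$

*with constants that also depend on $\omega_0$.*

The lower bound in (b) corresponds to $\omega=\omega_0/p$. This is strictly below the value $\omega_0-1/2+1/(2p)$ that independent predictors with the same marginal laws would give.

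## 5. Conclusion

Under (C1)–(C3), the cost of allowing all continuous interactions can be read off from the main-effect models, up to logarithms, and forward selection on products of residual curves attains it to the same accuracy.

We have not optimized the power of $L$ or the dependence on $p$. The predictors are observed without measurement error. On smaller classes, such as RKHS balls, faster rates are possible. A formula for every dependent design remains open, and Theorem 3(b) shows that it must involve more than the marginal laws.

## Supplementary Material

### S1. Approximation of Bounded Multilinear Forms

In this section, all index sets are finite, and we identify a form with its coefficient tensor. Grothendieck's inequality (see Pisier, 2012) states that, for a real matrix $(b_{rs})$ and vectors $u_r,v_s$ in the unit ball of a Hilbert space,

$$\Big|\sum b_{rs}\langle u_r,v_s\rangle\Big|\le K_G\max_{|x|_\infty,|y|_\infty\le1}\sum b_{rs}x_ry_s,$$

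where $K_G$ is an absolute constant. Put $K=K_G^{p-1}$.

The first lemma is a known multilinear consequence (Blei, 1979; Bombal, Pérez-García and Villanueva, 2004). We include a proof.

**Lemma 1.** *Let $\|B\|_{\rm op}\le1$, and let $\chi_2,\dots,\chi_p$ be independent random vectors whose coordinates have second moments at most one. Then $\sum_r\|B(e_r,\chi_2,\dots,\chi_p)\|\le K$.*

*Proof.* We use induction on $p$, the case $p=1$ being immediate. Only the second-moment matrices matter, so we may assume that $\zeta=(\chi_2,\dots,\chi_{p-1})$ takes finitely many values $z$. By duality, there are functions $a_r$ with $\mathbb Ea_r(\zeta)^2\le1$, and vectors $u_{r,z}$ in the unit ball of $L_2$, such that the sum in the lemma equals

$$\sum_{(r,z),\,s}\mathbb P(\zeta=z)\,a_r(z)B(e_r,z,e_s)\,\langle u_{r,z},\chi_p(s)\rangle.$$

For $|y|_\infty\le1$, Cauchy–Schwarz and the induction hypothesis give

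$$\sum_r\mathbb E|a_r(\zeta)B(e_r,\zeta,y)|\le K_G^{p-2}.$$

Now apply Grothendieck's inequality with rows indexed by $(r,z)$. ∎

**Lemma 2.** *Let $\|B\|_{\rm op}\le1$. Let $\chi_1,\dots,\chi_p$ be independent or jointly Gaussian. Suppose that $\Gamma_l=\mathbb E\chi_l\chi_l^\top$ has diagonal entries at most one and rank at most $q_l$, where $q_l\ge1$. For each $k\ge1$, there is a linear combination $g$ of products $\prod_{l\in A}\chi_l(r_l)$, $A\subseteq\{1,\dots,p\}$, with coefficient vector $\theta$, such that*

$$\|B(\chi_1,\dots,\chi_p)-g\|^2\le\frac Ck,\qquad|\theta|_1^2\le C\prod_{l=2}^p\min(q_l,k).$$

*In particular, $k=1$ gives $\|B(\chi_1,\dots,\chi_p)\|\le C$.*

*Proof.* **Independent case.** For any tensor $B'$,

$$\|B'(\chi_1,\dots,\chi_p)\|=|(\Gamma_1^{1/2}\otimes\dots\otimes\Gamma_p^{1/2})B'|_2.$$

We may assume that no $\Gamma_l$ vanishes. For each $l\ge2$, we construct a nonnegative diagonal matrix $D_l$ of trace one and a matrix $H_l$, and set $\Pi_l=D_l^{1/2}H_l$.

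Suppose first that $q_l>k$. Let $b_r$ be the $L_2$ norm of $B(\chi_1,\dots,\chi_p)$ with $\chi_l$ replaced by $e_r$. By Lemma 1, $\sum_rb_r\le K$. Choose a strictly positive probability vector $\mu$ with $\mu_r\ge b_r/(2K)$, and let $D_l=\operatorname{diag}(\mu)$. Let $Q$ be the spectral projection of $D_l^{1/2}\Gamma_lD_l^{1/2}$ onto the eigenvalues above $1/k$, and put $H_l=QD_l^{-1/2}$. Then

$$\Pi_l^\top\Gamma_l\Pi_l\preceq\Gamma_l,\qquad(I-\Pi_l)^\top\Gamma_l(I-\Pi_l)\preceq k^{-1}D_l^{-1},\qquad H_l^\top H_l\preceq k\Gamma_l.\tag{S.1}$$

Suppose next that $q_l\le k$. The theorem of Kiefer and Wolfowitz (1960) states that a $q$-dimensional space of functions on a finite set has a basis $u_1,\dots,u_q$, orthonormal in $L_2(\mu)$ for some probability vector $\mu$, with $\sum_au_a(r)^2\le q$ for all $r$. Apply it to the range of $\Gamma_l$, and let $U$ have the basis as its columns. Put $D_l=\operatorname{diag}(\mu)$ and $H_l=D_l^{1/2}UU^\top$. Then

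$$\Pi_l^\top\Gamma_l=\Gamma_l,\qquad H_l^\top H_l=UU^\top.\tag{S.2}$$

Let $B'=(I\otimes\Pi_2\otimes\dots\otimes\Pi_p)B$ and $g=B'(\chi_1,\dots,\chi_p)$. Write $B-B'$ as a telescoping sum by introducing the $\Pi_l$ one at a time. An index covered by (S.2) contributes no error. An index covered by (S.1) contributes a term of squared $L_2$ norm at most $k^{-1}\sum_rb_r^2/\mu_r\le2K^2/k$. This proves the first bound.

In both cases, the diagonal entries of $H_l^\top H_l$ are at most $\min(q_l,k)$. Let $B_r$ be the slice of $B$ with first index $r$. Because each $D_l$ has trace one, Cauchy–Schwarz gives the first inequality in

$$|B'|_1\le\sum_r|(H_2\otimes\dots\otimes H_p)B_r|_2\le K\prod_{l\ge2}\min(q_l,k)^{1/2}.$$

The second is Lemma 1, applied to independent vectors with second-moment matrices $H_l^\top H_l/\min(q_l,k)$.

**Gaussian case.** Put $Z_l=\chi_l-\mathbb E\chi_l$. The Wick expansion (Janson, 1997, Chapter 3) is

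$$B(\chi_1,\dots,\chi_p)=\sum_A{:}B_A(Z_A){:}\,,\qquad B_A(x_A)=\mathbb EB(x_A,\chi_{A^c}),$$

where the colons replace each monomial by its Wick product.

By Isserlis' formula, $B_A$ is a sum of at most $C$ contractions of $B$ against mean vectors and cross-covariance matrices. Contraction against a mean vector does not increase $\|\cdot\|_{\rm op}$. By Grothendieck's inequality, contraction against a cross-covariance matrix multiplies it by at most $K_G$. Hence, $\|B_A\|_{\rm op}\le C$.

Let the $Z_l'$ be independent, with the same marginal laws as the $Z_l$. Since symmetrization is a contraction, every tensor $B''$ satisfies

$$\|{:}B''(Z_A){:}\|^2\le|A|!\,\|B''(Z'_A)\|^2.$$

Approximate each nonconstant $B_A$ by a tensor $B_A'$ using the independent case for $Z_A'$, with the smallest element of $A$ as first index. Keep the constant term, and let $g=\sum_A{:}B_A'(Z_A){:}$. Each Wick monomial is a combination of products of the $\chi_l(r_l)$ whose absolute coefficients sum to at most $C$. Both bounds follow. ∎

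Under the density condition in (C3), these bounds hold for the product law and transfer to $P$ at the cost of a constant.

### S2. The Residual Curves

**Lemma 3.** *Under (C1), with probability at least $1-C/n$ over the first sample,*

$$\max_r\|\eta_{l,j}(r)\|^2\lesssim w_{l,2^j}+2^j/n\qquad\text{for all }l\text{ and }0\le j\le J_n+1.$$

*Proof.* The case $j=0$ is immediate. Drop the index $l$, and let $\Gamma=\mathbb EXX^\top$ at the sites.

We use an inequality of the type of Rudelson and Vershynin (2008). In the following form, it is a consequence of Theorem 1.1 of Brugiapaglia et al. (2021) and homogeneity. If $|X|_\infty\le R$, then, with probability at least $1-2/n$,

$$|b^\top(\hat\Gamma-\Gamma)b|\le\tfrac12b^\top\Gamma b+\kappa|b|_1^2\quad\text{for all }b,\tag{S.3}$$

where $\kappa=CR^2L^C/n$.

Apply this to $X1\{|X|_\infty\le CL\}$. By (C1), the truncation changes no observation with probability at least $1-C/n$, and it changes each entry of $\Gamma$ by at most $C/n$. Thus, (S.3) holds for $X$ itself, with $\kappa\lesssim1/n$, outside an event of probability $C/n$. Assume (S.3) from now on. In particular, $\hat w\lesssim1$.

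Let $k=2^j$ and $m=\lceil3Lk\rceil$. We claim that every candidate $\lambda\ge6(w_k+\kappa m)$ stops with fewer than $m$ sites. Suppose instead that the procedure reaches a set $S$ of size $m$. By the Schur complement formula, adding a site $r$ multiplies $\det(I+\hat\Gamma_S/\lambda)$ by $1+v_S(r)/\lambda>2$. Therefore,

$$\log\det(I+\hat\Gamma_S/\lambda)\ge m\log2.$$

By the definition of $w_k$, the eigenvalues of $\Gamma_S$ from the $k$th onward sum to at most $mw_k$. By (S.3), $\hat\Gamma_S\preceq\frac32\Gamma_S+\kappa mI$, so the corresponding sum for $\hat\Gamma_S$ is at most $m\lambda/4$. Each of the first $k-1$ eigenvalues is at most $d\hat w\le nd\lambda$. It follows that $m\log2\le kL+m/4$, which contradicts $m\ge3Lk$.

The selected $\lambda$ therefore satisfies

$$\lambda\le\max\{12(w_k+\kappa m),\,2\hat w/n\}\lesssim w_k+k/n.$$

At termination, $v_S(r)\le\lambda$ for every $r$. For $b=e_r-\alpha_r$, this gives $b^\top\hat\Gamma b\le\lambda$ and $|\alpha_r|_2\le1$, whence $|b|_1^2\le4m$. A final use of (S.3) yields $b^\top\Gamma b\le2\lambda+8\kappa m$. ∎

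### S3. Upper Bounds in Theorems 1 and 3(a)

Fix $t$ and write $f=f_t$. All bounds below are uniform in $t$. Since $|\hat f_t|\le\tau$ and $\|f\|\le C$, the loss is always $\lesssim1$. We may therefore assume $\rho_n\le1$ and condition on a first sample for which Lemma 3 holds.

**Discretization.** Let $B$ be $f$ composed with linear interpolation from the sites. Then $\|B\|_{\rm op}\le1$. Compare $B$ with the corresponding form on a finer dyadic grid, changing one argument at a time. By (C1), the difference in the changed argument has coordinates with second moments at most $C/n$. The last assertion of Lemma 2 bounds each squared change by $C/n$. Refining the grid and using Fatou's lemma, we obtain

$$\|f-B\|^2\le C/n.\tag{S.4}$$

**Approximation.** Choose $J$ with $2^J\le n\rho_n<2^{J+1}$. We construct $g=g^{\circ}+\sum_{\phi\in\mathcal D}\theta_\phi\phi$, with $g^{\circ}\in V_J$, such that

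$$\|g-B\|^2\lesssim\rho_n,\qquad\Big(\sum_\phi|\theta_\phi|\,\|\phi\|\Big)^2\lesssim2^J\rho_n.\tag{S.5}$$

Put $\xi_{l,j}=\eta_{l,j}-\eta_{l,j+1}$ for $j\le J$, and $\xi_{l,J+1}=\eta_{l,J+1}$. Then

$$B(X_1,\dots,X_p)=\sum_{\mathbf i\in\{0,\dots,J+1\}^p}B(\xi_{1,i_1},\dots,\xi_{p,i_p}).$$

For $j\le J$, the vector $\xi_{l,j}$ is a linear function of the values of $X_l$ on $S_{l,j}\cup S_{l,j+1}$. Its second-moment matrix thus has rank $\lesssim2^j$. The terms with $|\mathbf i|\le J$ sum to an element $g^{\circ}$ of $V_J$.

For $|\mathbf i|>J$, let $u$ be the least integer with $|\mathbf i\wedge u|>J$, where the minimum is taken coordinatewise. Assign $\mathbf i$ to $\mathbf j=\mathbf i\wedge u$. Then

$$\max_lj_l=u,\qquad J<|\mathbf j|\le J+p.$$

The indices assigned to a given $\mathbf j$ are exactly those with $i_l=j_l$ when $j_l<u$, and $i_l\ge u$ when $j_l=u$. Their terms sum to $B(\chi_1,\dots,\chi_p)$, where

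$$\chi_l=\xi_{l,j_l}\ \text{ if }j_l<u,\qquad\chi_l=\eta_{l,u}\ \text{ if }j_l=u.$$

Write $k_l=2^{j_l}$, $k=2^u$, and $v_l=w_{l,k_l}+k_l/n$, so that $v_l\le C$. Lemma 3 gives $\max_r\|\chi_l(r)\|^2\lesssim v_l$. Since $\prod_lk_l/n>\rho_n$, definition (4.1) forces $\prod_lw_{l,k_l}/k\le\rho_n$. Expanding $\prod_lv_l$ and using $k_l\le k$, we get

$$k^{-1}\prod_lv_l\le\rho_n+C/n\le C\rho_n.$$

Rescale the $\chi_l$ and apply Lemma 2 with this $k$, taking as first argument one with $j_l=u$. For every $l$, we have $\min(q_l,k)\lesssim k_l$. The squared approximation error is $\lesssim k^{-1}\prod_lv_l\lesssim\rho_n$.

Each product $\prod_{l\in A}\chi_l(r_l)$ is a signed sum of at most $2^p$ elements of $\mathcal D$, because missing factors can be filled with $\eta_{l,0}(*)=1$. By (C3) or Gaussian moment bounds, these elements have squared norm $\lesssim\prod_{l\in A}v_l$. The square of the weighted coefficient sum for this $\mathbf j$ is therefore

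$$\lesssim\prod_lv_l\cdot k^{-1}\prod_lk_l\lesssim2^J\rho_n.$$

Summing over the at most $(J+2)^p$ values of $\mathbf j$ proves (S.5).

**Forward selection.** This step and the next follow Barron et al. (2008), with $V_J$ included from the start. Put $R=\sum_\phi|\theta_\phi|\|\phi\|_n$. Let $y_m$ be the residual after $m$ additions, let $c_m$ be the maximum of the selection criterion at that stage, and let $a_m=\|y_m\|_n^2-\|\bar Y-g\|_n^2$. Because $y_m$ is orthogonal to $V_J$ and to the current fit,

$$\|y_m\|_n^2=\langle y_m,\bar Y-g\rangle_n+\langle y_m,g\rangle_n\le\tfrac12\|y_m\|_n^2+\tfrac12\|\bar Y-g\|_n^2+Rc_m.$$

Thus, $a_m\le2Rc_m$. Also, $a_{m+1}\le a_m-c_m^2$. While these numbers are positive, $1/a_{m+1}\ge1/a_m+1/(4R^2)$. Hence,

$$\|\bar Y-[g_J]\|_n^2\le\|\bar Y-g_J\|_n^2\le\|\bar Y-g\|_n^2+4R^2/2^J.\tag{S.6}$$

Minkowski's inequality and (S.5) give $\mathbb ER^2\lesssim2^J\rho_n$.

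**Prediction error.** Let $\bar f$ be the conditional mean of $\bar Y$ given the predictors at the sites. By (C1) and (C2), $\mathbb EY(t)^21\{|Y(t)|>\tau\}\le C/n$. Together with (S.4), this gives $\|\bar f-f\|^2\le C/n$. Write $\Delta(h)=\|\bar Y-h\|_n^2-\|\bar Y-\bar f\|_n^2$.

Theorem 11.4 of Györfi et al. (2002) gives, for a class $\mathcal G$ of functions bounded by $\tau$ and any $x>0$,

$$\mathbb P\Big(\sup_{h\in\mathcal G}\{\|h-\bar f\|^2-2\Delta(h)\}>x+\frac1n\Big)\le14\,\mathcal N\exp\Big(-\frac{nx}{2568\tau^4}\Big).$$

Here $\mathcal N$ is the largest empirical $L_1$ covering number of $\mathcal G$ at radius $1/(40\tau n)$.

For each level $J'$, let $\mathcal G$ consist of the truncations of functions spanned by $V_{J'}$ and any $2^{J'}$ elements of $\mathcal D$. A truncated $q$-dimensional linear space has covering number at most $(C\tau^2n)^{2(q+1)}$, by Theorems 9.4 and 9.5 of the same book. Counting the choices from $\mathcal D$, we find that $\log\mathcal N$ is at most $L(N_{J'}+2^{J'})$ times a constant depending only on $p$.

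Take $x=2\operatorname{pen}(J')+y$, sum over $J'$, and integrate over $y>0$. By the definition of $\hat J$,

$$\mathbb E\|\hat f_t-\bar f\|^2\le2\,\mathbb E\Delta([g_J])+2\operatorname{pen}(J)+C\tau^4/n.$$

By (S.4)–(S.6), $\mathbb E\Delta([g_J])\le\|g-\bar f\|^2+4\mathbb ER^2/2^J\lesssim\rho_n$. Finally, $N_J\lesssim2^J\le n\rho_n$, so $\operatorname{pen}(J)\lesssim\rho_n$. Integration over $t$ completes the proof. ∎

### S4. Lower Bounds in Theorems 1 and 3(b)

The next lemma combines Assouad's method with the classical bound for random sign tensors.

**Lemma 4.** *Assume (C2). Let $z_l:C(T_l)\to\mathbb R^{n_l}$ be linear maps, and put $N=\prod_ln_l$. Suppose that, for some $W>0$,*

$$\prod_l|z_l(x_l)|_2^2\le\frac NW\prod_l\|x_l\|_\infty^2.$$

*Suppose also that the $N$ products $\phi_a=\prod_lz_{l,a_l}$ are orthonormal under a law $P_0$ with $P_0/M\le P\le MP_0$. Then $\mathcal R_n\ge c\min(N/n,\,W/\max_ln_l)$.*

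*Proof.* Let $e$ be a leading eigenfunction of the error covariance, scaled so that $\|e\|_\infty=1$. For $\theta\in\{-1,1\}^N$, put

$$f^\theta_t=e(t)\,\delta N^{-1/2}\sum_a\theta_a\phi_a,\qquad\delta^2=c_0\min(N/n,\,W/\max_ln_l).$$

Draw $\theta$ uniformly. Apply Hoeffding's inequality and a union bound over $1/(2p)$-nets of the $p$ Euclidean unit spheres. With probability at least $7/8$, the tensor $\theta$ is bounded by $C(\max_ln_l)^{1/2}$ on the product of the spheres. For small $c_0$, all such $f^\theta$ belong to $\mathcal F$.

Sign vectors that differ in one coordinate give sample laws with Kullback–Leibler divergence at most $Cn\delta^2/N$. For small $c_0$, this is at most $1/2$. By Pinsker's inequality, any estimator of $\theta$ then gets an expected fraction of at least $1/4$ of the signs wrong under the uniform prior. Discarding the exceptional set of mass $1/8$, the expected fraction is at least $1/8$ for some $f^\theta\in\mathcal F$.

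Given $\tilde f$, estimate $\theta$ by the signs of its coefficients along the functions $e\phi_a$, which are orthogonal in $L_2(dt\times P_0)$. Each wrong sign contributes at least $c\delta^2/N$ to the loss under $P_0$. Since $P\ge P_0/M$, the result follows. ∎

*Proof of the lower bound in Theorem 1.* Take $(k_1,\dots,k_p)$ attaining (4.1), so that all $w_{l,k_l}>0$. Fix $l$, and write $k=k_l$ and $w=w_{l,k}$.

Choose $r_1,\dots,r_k\in T_l$ to maximize the determinant of the Gram matrix $G$ of $X_l(r_1),\dots,X_l(r_k)$. The maximum exists by compactness, and it is positive because $w>0$. By maximality, each $X_l(r_i)$ is farthest, among all the $X_l(r)$, from the span of the other $k-1$ variables. Its squared distance from that span is thus at least $w$. Hence, $(G^{-1})_{ii}\le1/w$ and $\operatorname{tr}G^{-1}\le k/w$.

Consequently, $G$ has $n_l=\lceil k/2\rceil$ orthonormal eigenvectors $u_a$ with eigenvalues $\lambda_a\ge w/2$. Define

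$$z_{l,a}(x)=\lambda_a^{-1/2}\sum_iu_a(i)\,x(r_i).$$

These scores are orthonormal under the law of $X_l$, and $|z_l(x)|_2^2\le(2k/w)\|x\|_\infty^2$. Apply Lemma 4, with $P_0$ the product of the marginals and $W=4^{-p}\prod_lw_{l,k_l}$. ∎

*Proof of Theorem 3(b).* Let $h=\omega_0-1/2$. For $j\ge1$ and $a\le2^j$, let $\psi_{ja}$ be the tent function of height one on the $a$th dyadic interval of length $2^{-j}$. Draw one level $\nu\ge1$ with $\pi_j=\mathbb P(\nu=j)$ proportional to $2^{-2hj}$. With independent uniform signs $\zeta_{la}$, independent of $\nu$, put

$$X_l=\sum_a\zeta_{la}\psi_{\nu a}\quad\text{on }[0,1].$$

These curves are bounded by one and have Lipschitz constant $2^{\nu+1}$. Thus, (C1) holds with $\gamma=\min(h,1)$.

The constant and the variables $\zeta_{la}1\{\nu=i\}$, for $i\le j$ and $a\le2^i$, reproduce $X_l$ with mean squared error at most $\mathbb P(\nu>j)$. In the other direction, the Gram matrix at the $2^j$ midpoints of level $j$ dominates $\pi_jI$, so $w_{l,2^{j-1}}\ge\pi_j/2$. Hence, $w_{l,k}$ has order $k^{-2h}$. Theorem 1 with $p=1$ gives the stated main-effect risks.

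Let $c_{ja}(x)$ be the value of $x$ at the midpoint of the support of $\psi_{ja}$, minus the average of its values at the endpoints. Then $|c_{ja}(x)|\le2\|x\|_\infty$ and $c_{ja}(X_l)=\zeta_{la}1\{\nu=j\}$. Lemma 4 applies with $z_{l,a}=\pi_j^{-1/(2p)}c_{ja}$, $P_0=P$, and $W=4^{-p}\pi_j$. It gives

$$\mathcal R_n\ge c\min(2^{jp}/n,\ 2^{-2\omega_0j}).$$

Choose $2^j$ of order $n^{1/(2\omega_0+p)}$. ∎

### S5. Proofs of Theorem 2 and Corollary 1

Put $a_{l,k}=w_{l,k}/k$, which is nonincreasing in $k$, and let

$$\rho_m^{(l)}=\max_k\min(k/m,\,a_{l,k}).$$

Theorem 1 gives $\mathcal R_n\approx\rho_n$, and $\mathcal R_m^{(l)}\approx\rho_m^{(l)}$ for $m\le n$.

*Proof of Theorem 2.* The function $\Psi_n$ is nondecreasing in every coordinate. Multiplying all coordinates by $b\ge1$ multiplies it by at most $b^{2p}$. It therefore suffices to show that

$$\rho_n'=\max_{m_l\le n}\Psi_n\big((m_l\rho^{(l)}_{m_l})_l,(\rho^{(l)}_{m_l})_l\big)$$

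lies between $c\rho_n$ and $\rho_n$. Note that $\rho_n=\max_{\mathbf k}\Psi_n(\mathbf k,(a_{l,k_l})_l)$.

Given $m_l$, an index $k_l$ attaining $\rho^{(l)}_{m_l}$ satisfies $k_l\ge m_l\rho^{(l)}_{m_l}$ and $a_{l,k_l}\ge\rho^{(l)}_{m_l}$. Hence, $\rho_n'\le\rho_n$.

For the converse, take $\mathbf k$ attaining $\rho_n$. Suppose first that $a_{l,k_l}\ge k_l/n$ for every $l$. Put $m_l=\lceil k_l/a_{l,k_l}\rceil\le n$. Since $a_{l,k_l}\le C$, we have $\rho^{(l)}_{m_l}\ge k_l/m_l\ge ca_{l,k_l}$. Monotonicity gives $\rho'_n\ge c\rho_n$.

Otherwise, $a_{l,k_l}<k_l/n$ for some $l$. Because the widths are bounded, $\rho^{(l)}_n\ge a_{l,k_l}\ge c\rho_n$. Take $m_l=n$, and $m_{l'}=1$ for $l'\ne l$. Since $\rho_1^{(l')}\ge1$ and $n\rho_n^{(l)}\ge1$, monotonicity gives $\rho_n'\ge\rho_n^{(l)}\ge c\rho_n$. ∎

*Proof of Corollary 1.* For all $k$ and $m$,

$$\min(k/m,\,a_{l,k})\le\rho_m^{(l)}\le\max(k/m,\,a_{l,k}).$$

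Fix a small $\varepsilon>0$. For $m=\lceil k^{2\omega_l+1-\varepsilon}\rceil$ and large $k$, the hypothesis gives $\rho_m^{(l)}<k/m$, so $a_{l,k}\le\rho_m^{(l)}$. For $m=\lceil k^{2\omega_l+1+\varepsilon}\rceil$, both inequalities are reversed. Letting $\varepsilon\downarrow0$, we obtain

$$w_{l,k}=k^{-2h_l+o(1)},\qquad h_l=\omega_l-1/2.$$

The widths are bounded, so $h_l\ge0$.

By the definition of $\omega$, the numbers $b_l=2(\omega-h_l)_+$ sum to one. Therefore, $\max_lk_l\ge\prod_lk_l^{b_l}$. Since $2h_l+b_l\ge2\omega$,

$$\frac{\prod_lk_l^{-2h_l}}{\max_lk_l}\le\Big(\prod_lk_l\Big)^{-2\omega}.$$

Equality holds when the $k_l$ with $h_l<\omega$ share a common value and the others equal one. Substitution in (4.1) gives $\rho_n=n^{-2\omega/(2\omega+1)+o(1)}$. ∎
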